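\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\defeq}{\triangleq}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Mm}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The Delay Needed to Approach Capacity\\ with Noisy Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With noiseless feedback, repeating each bit until it gets through achieves the capacity of the binary erasure channel with bounded mean delay. Niesen and Tchamkerten asked what becomes of this strategy when the feedback is noisy. We study a general form of their question. An encoder reads bits from an unlimited supply and sends them over a discrete memoryless channel, and the decoder releases them in order. Let $d(\delta)$ be the least mean time between the reading and the release of a bit, among randomized schemes with rate within $\delta$ of capacity and bit error probability at most $\delta$. Write $L=\ln(1/\delta)$.

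We show that $d(\delta)=O(L^3)$ for every discrete memoryless feedback channel of positive capacity. If each of the two channels has an output reachable from all its inputs, then $d(\delta)=\Omega(L\ln L)$. The order $L\ln L$ is achieved if the feedback capacity exceeds the conditional entropy of the forward output given the input, and also if the forward channel is a binary erasure channel. Finally, suppose that the feedback consists of packets of unrestricted length, each lost with probability $p$, and that the forward channel satisfies a linear independence condition, which holds for all binary-input channels. We then determine the limit of $d(\delta)/(L\ln L)$ in terms of a strong data processing constant and a reverse hypercontractivity constant. For the binary erasure and binary symmetric channels the limit is $1/(\ln(1/p)\ln(1/z))$, where $z$ is the Bhattacharyya parameter.
\end{abstract}

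\begin{IEEEkeywords}
Noisy feedback, synchronization, gap to capacity, in-order delay, posterior matching, hypercontractivity
\end{IEEEkeywords}

\section{Problem Statement}
\label{sec:intro}

Consider an encoder with an unlimited supply of independent fair bits. It reads them in order, at times of its choosing, and transmits over a discrete memoryless channel (DMC) of capacity $C$. The decoder releases estimates of the bits in order, also at times of its choosing, and talks back to the encoder over a noisy channel. The delay of a bit is the time from its reading to its release. We ask for the least mean delay $d(\delta)$ compatible with a rate of at least $C-\delta$ and a bit error probability of at most $\delta$. Throughout, $L\defeq\ln(1/\delta)$.

\begin{example}{\bf Retransmission}
\label{eg:arq}

On a binary erasure channel with noiseless feedback, the encoder can repeat each bit until it is received. The rate is exactly $C$, there are no errors, and so $d(\delta)$ stays bounded as $\delta\to0$. With noisy feedback, the two terminals no longer agree on when a bit has been completed.

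Niesen and Tchamkerten~\cite[Example 2]{NT} asked whether the strategy can then still be used. They set the full synchronization problem aside and studied how quickly the encoder can track the decoder's stopping time. For bits sent one at a time, with erasures in both directions, they obtained a bound on the rate that falls below capacity when feedback erasures are frequent enough. The function $d(\delta)$ measures the cost of synchronization when all strategies are allowed, including those that keep many bits in transit.
\end{example}

\begin{example}{\bf One Message at a Time}

Block codes and variable-length codes read a whole message, release it, and only then start on the next. At message error probability $\delta$, their delay grows at least polynomially in $1/\delta$. Without feedback, a block code needs a length of order at least $1/\delta^2$ if the channel has positive dispersion~\cite{PPV1}. Variable-length codes with noiseless feedback do much better~\cite{PPV2}. However, if all transition probabilities are positive, Burnashev's converse~\cite{Bur} still forces a mean length of order at least $1/\delta$. For variable-length codes with noisy feedback, error exponents are studied in~\cite{DS}, finite-length bounds in~\cite{ODDS}, and zero-error rates in~\cite{AD}.
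\end{example}

\begin{example}{\bf Streaming}

Horstein's scheme~\cite{Hor} and its generalization, posterior matching~\cite{SF}, use noiseless feedback and have no message boundaries. Work on streaming has largely concerned error exponents at a fixed rate; see~\cite{GK} for noiseless feedback and~\cite{Sah} for packet erasure channels with unreliable feedback. For packet erasure channels with late feedback, in-order delay has been analyzed for selective repeat~\cite{RS} and for classes of linear codes~\cite{JKW}. In these last two models the decoder is told which packet, or which combination, it is receiving. Here such labels would have to be paid for out of the gap $\delta$.

The closest analogue of our results that we know is in lossless source coding. Shayevitz, Meron, Feder, and Zamir~\cite{SMFZ} showed that the redundancy of sequential codes can decay exponentially in the delay, whereas that of block codes typically decays polynomially.
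\end{example}

We prove that any feedback DMC of positive capacity brings the delay down to $O(L^3)$. We also prove that bounded delay does not survive feedback noise: if each channel has an output reachable from all its inputs, then every scheme has delay $\Omega(L\ln L)$. This order is achieved when the feedback capacity is large enough, and, in the setting of Example~\ref{eg:arq}, for all erasure probabilities. For feedback by lossy packets of unrestricted length, and under a linear independence condition on the forward channel, we find the leading constant.

The two factors in $L\ln L$ have different origins. Close to capacity, the decoder must be able to predict how the encoder reacts to feedback, except with probability about $\delta$. The encoder can therefore act only on feedback that is of order $L$ slots old. It is in effect restricted to rounds of that length, and it must keep the channel outputs almost independent within each round. One such round can shrink the decoder's uncertainty about a given group of bits by only a constant factor. Of order $\ln L$ rounds are therefore needed.

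Section~\ref{sec:opt} gives the model and the results. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:scheme} gives a scheme that meets it. Section~\ref{sec:weak} treats feedback channels of small capacity.

\section{The Optimization Problem}
\label{sec:opt}

Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm. The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on the channels and on fixed auxiliary parameters, but not on $\delta$.

The forward channel $W$ has finite input and output alphabets $\mc A$ and $\mc B$, rows $W_a\defeq W(\cdot|a)$, and capacity $C>0$. We merge equal rows and delete unreachable outputs. The capacity-achieving output distribution $Q$ is then positive, and $D(W_a\|Q)\le C$ for all $a$. Every capacity-achieving input distribution is supported on
\[
\mc A^*\defeq\{a: D(W_a\|Q)=C\},
\]
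and gives the same conditional output entropy $H(B|A)=H(Q)-C$. The feedback channel $V$ is memoryless, with noise independent of that of $W$.

In slot $t$ the encoder sends $A_t$ and the decoder receives $B_t$. The decoder then sends $X_t$ and the encoder receives $Y_t$. The source $U=(U_1,U_2,\ldots)$ consists of independent fair bits. The terminals have random seeds $\omega_e$ and $\omega_d$. These may depend on each other, but are independent of the source and of the noise.

Each action of the encoder, whether reading the next bit or sending $A_t$, is a function of $\omega_e$, of $Y^{t-1}$, and of the bits read so far. Let $N_t$ be the number of bits read when $A_t$ is sent. The decoder acts on $\mc F_t\defeq\sigma(B^t,\omega_d)$. By the end of slot $t$ it has irrevocably released $\hat U_1,\ldots,\hat U_{M_t}$. We assume that $N_t$ and $M_t$ have finite means. The rate, the bit error probability, and the mean delay of a scheme are, respectively,
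\[
\liminf_{n\to\infty}\frac{\E M_n\ln 2}{n},\qquad
\limsup_{n\to\infty}\frac{\E|\{i\le M_n:\hat U_i\ne U_i\}|}{\E M_n},\qquad
\limsup_{n\to\infty}\frac{\sum_{t\le n}\E(N_t-M_t)^+}{\E M_n}.
\]
The last numerator is the total time spent by bits between reading and release. We define $d(\delta)$ as the infimum of the mean delay over schemes with rate at least $C-\delta$ and bit error probability at most $\delta$.

A channel \emph{has a common output} if some output has positive probability under every input.

\begin{theorem}
\label{thm:order}
Let $W$ and $V$ be DMCs of positive capacity. As $\delta\to0$:
\begin{enumerate}
\item[(i)] $d(\delta)=O(L^3)$;
\item[(ii)] $d(\delta)=O(L\ln L)$ if the capacity of $V$ exceeds $H(B|A)$, or if $W$ is a binary erasure channel;
\item[(iii)] $d(\delta)=\Omega(L\ln L)$ if $W$ and $V$ each have a common output.
\end{enumerate}
\end{theorem}

In particular, $d(\delta)=\Theta(L\ln L)$ for any two binary erasure channels with erasure probabilities in $(0,1)$.

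The leading constant involves two quantities. Let $T$ be a channel with linearly independent rows. Let $P$ be an input distribution, not a point mass, with output distribution $PT=Q$. Define
\begin{align*}
s&\defeq\sup_{P'}\frac{D(P'T\|Q)}{D(P'\|P)},&
\lambda&\defeq1+\sup_{P'}\frac{\min_{T':P'T'=Q}D(T'\|T|P')}{D(P'\|P)}.
\end{align*}
The suprema are over distributions $P'\ne P$ on the support of $P$, and $D(T'\|T|P')\defeq\sum_aP'(a)D(T'_a\|T_a)$. Here $s\in(0,1]$ is the strong data processing constant~\cite{AG}, and $\lambda\in(1,\infty]$ is a reverse hypercontractivity constant in the information form of~\cite{BN}. Set
\[
\Gamma(P,T)\defeq\frac1{\ln\frac1{1-s}}+\frac1{\ln\lambda},
\]
with $1/\infty=0$.

We call $W$ \emph{regular} if the rows $W_a$, $a\in\mc A^*$, are linearly independent. Its capacity-achieving input distribution is then unique. Channels of full row rank, and hence all binary-input channels of positive capacity, are regular. The \emph{packet link} with loss probability $p$ accepts any finite binary string. It delivers the string with probability $1-p$, and a loss symbol otherwise.

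\begin{theorem}
\label{thm:sharp}
Let $W$ be regular, with capacity-achieving input distribution $P$. Let $V$ be the packet link with loss probability $p\in(0,1)$. Then
\[
\lim_{\delta\to0}\frac{d(\delta)}{L\ln L}=\frac{\Gamma(P,W)}{\ln(1/p)}.
\]
\end{theorem}

\begin{corollary}
\label{cor:binary}
In Theorem~\ref{thm:sharp}, let $W$ be the binary erasure channel with erasure probability $\varepsilon\in(0,1)$, or the binary symmetric channel with crossover probability $\varepsilon\in(0,1/2)$. Let $z=\varepsilon$ in the first case and $z=2\sqrt{\varepsilon(1-\varepsilon)}$ in the second. Then
\[
d(\delta)=(1+o(1))\,\frac{\ln(1/\delta)\,\ln\ln(1/\delta)}{\ln(1/p)\,\ln(1/z)}.
\]
\end{corollary}

\section{A Lower Bound on the Delay}
\label{sec:lower}

Both lower bounds follow from one result.

\begin{theorem}
\label{thm:lower}
Suppose that $V(y_0|x)\ge p$ for all $x$, for some output $y_0$ and some $p\in(0,1)$. Let $T$ be a channel with linearly independent rows such that each $W_a$, $a\in\mc A^*$, is a convex combination of rows of $T$. Let $P$ be the distribution with $PT=Q$. Then
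\[
\liminf_{\delta\to0}\frac{d(\delta)}{L\ln L}\ge\frac{\Gamma(P,T)}{\ln(1/p)}.
\]
\end{theorem}

For the lower bound in Theorem~\ref{thm:sharp}, take $T$ to be $W$ restricted to $\mc A^*$. For Theorem~\ref{thm:order}(iii), suppose that $W(b_0|a)\ge\alpha$ for all $a$, with $\alpha\in(0,1)$. Take $T$ to be the channel from $\mc B$ to $\mc B$ that replaces its input by $b_0$ with probability $\alpha$. Its rows are independent and their convex hull contains every $W_a$. Convexity of divergence gives $s\le1-\alpha$, so $\Gamma(P,T)>0$.

The proof rests on the following lemma, which limits how much a block of nearly independent outputs can reveal about an event. Note that only the outputs are assumed to be close to i.i.d. The inputs may be far from it, so the usual tensorization arguments do not apply. The lemma is proved in Appendix~\ref{app:reveal}.

\begin{lemma}
\label{lem:reveal}
Let $T$ have linearly independent rows, let $P$ be positive on its input alphabet, and let $PT=Q$. Fix $\gamma>0$ and $\eta\in(0,1)$. Let $B^k$ be the output of $T$ for a random input $A^k$, and let $G$ be an event, with $(A^k,1_G)$ independent of the channel noise. Suppose that
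\[
\|P_{B^k}-Q^k\|\le e^{-\gamma k},\qquad \Pp(G)\ge e^{-r},\qquad 1\le r\le k^{1-\eta}.
\]
Put $\phi(b^k)\defeq\Pp(B^k=b^k|G)/Q^k(b^k)$. Then, for $k\ge k_0$,
\begin{enumerate}
\item[(a)] $\Pp\big(\phi(B^k)>e^{(s+\eta)r}\,\big|\,G\big)\le K/r$;
\item[(b)] $Q^k\big(\phi<e^{-(\lambda-1+\eta)r}\big)\le K/r$, if $\lambda<\infty$.
\end{enumerate}
The constants $K$ and $k_0$ depend only on $T,P,\gamma,\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $\Gamma(P,T)>0$. Fix $\eta\in(0,1/4)$, with $s+2\eta<1$ if $s<1$, and put
\[
k\defeq\Big\lfloor\frac{(1-\eta)L}{\ln(1/p)}\Big\rfloor,\qquad \rho\defeq\tfrac12k^{1-\eta}.
\]
Let $j_1$ and $j_2$ be the largest integers such that
\[
\rho(1-s-2\eta)^{j_1}\ge k^\eta,\qquad k^\eta(\lambda+2\eta)^{j_2}\le k^{1-\eta},
\]
except that $j_1=0$ if $s=1$ and $j_2=0$ if $\lambda=\infty$. Let $h\defeq k(j_1+j_2)$. We show that every scheme admissible for $d(\delta)$ has mean delay at least $(1-o(1))h$, where $o(1)$ does not depend on the scheme. Letting $\delta\to0$ and then $\eta\to0$ gives the theorem.

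\emph{Step 1: The rate lost in one slot.} Let $w_t\defeq C-I(U;B_t|\mc F_{t-1})$. Expanding the logarithms gives
\begin{equation}
\label{eq:waste}
w_t=\E\big[C-D(W_{A_t}\|Q)\big]+\E D(P_{B_t|\mc F_{t-1}}\|Q)+\E D(W_{A_t}\|P_{B_t|U,\mc F_{t-1}}).
\end{equation}
All three terms are nonnegative. The second is familiar from the study of good codes~\cite{SV}. The third accounts for feedback noise that leaks into the input, a loss also identified in~\cite{LE}.

Let $\hat A_t$ be the input whose row is nearest to $P_{B_t|U,\mc F_{t-1}}$. It is a function of $(U,B^{t-1},\omega_d)$. The rows of $W$ are distinct, so \eqref{eq:waste} and Pinsker's inequality give
\begin{equation}
\label{eq:predict}
\Pp(A_t\ne\hat A_t)+\Pp(A_t\notin\mc A^*)\le Kw_t.
\end{equation}
Let $h_2$ be the binary entropy function. Independence of the source bits and concavity of $h_2$ give, for large $n$,
\[
I(U;\mc F_n)\ge\sum_i\E\Big[1_{\{i\le M_n\}}\Big(\ln2-h_2\big(\Pp(U_i\ne\hat U_i|\mc F_n)\big)\Big)\Big]\ge\big(\ln2-h_2(2\delta)\big)\E M_n.
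\]
Hence $\sum_{t\le n}w_t\le Kn\delta L$ and $\E M_n\le Kn$.

Let $e_t$ be the number of wrong bits released in slots $t+1,\ldots,t+h$. Then $\sum_{t\le n}\E e_t\le Knh\delta$ for large $n$. Call $t$ \emph{good} if
\[
\sum_{u=t+1}^{t+h}w_u\le\delta^{1-\eta/2}\qquad\text{and}\qquad\E e_t\le\delta^{1/2}.
\]
By Markov's inequality, all but a fraction $o(1)$ of the times $t\le n$ are good. In Steps 2--4 we fix a good $t$, and divide the next $h$ slots into windows of length $k$.

\emph{Step 2: Within a window the encoder cannot use the feedback.} Consider the window $u+1,\ldots,u+k$. Define a second run of the system that agrees with the real one up to slot $u$ and has the same forward noise, but in which the encoder receives $y_0$ throughout the window. Its inputs in the window do not depend on the forward noise in the window.

In the real run, each feedback output equals $y_0$ with conditional probability at least $p$. Hence any event concerning the source, the seeds, and the forward inputs and outputs up to slot $u+k$ is at most $p^{-k}$ times more likely in the second run than in the real one. If $A_i=\hat A_i$ throughout the window in both runs, then by induction the runs have the same forward inputs and outputs. By \eqref{eq:predict}, they differ with probability at most
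\[
K(1+p^{-k})\delta^{1-\eta/2}\le K\delta^{\eta/2}.
\]
Write $B$ for the real output word in the window. By \eqref{eq:waste}, the chain rule, and Pinsker's inequality, we also have $\E\|P_{B|\mc F_u}-Q^k\|\le K\delta^{\eta/2}$.

In the second run, replace each input outside $\mc A^*$ by a fixed letter of $\mc A^*$. Then realize $W$ as a random choice of an input of $T$, followed by $T$. Since the rows of $T$ are independent, the law of each input of $T$ is a fixed linear function of the law of the corresponding output. Each such input therefore lies outside the support of $P$ with probability at most $K\delta^{\eta/2}$. Replace these inputs too.

We obtain an output word $\tilde B$ of $T$, used without feedback on the support of $P$, with $\Pp(\tilde B\ne B)\le Kk\delta^{\eta/2}$. Put $\xi\defeq\delta^{\eta/4}$. By Markov's inequality, outside an event in $\mc F_u$ of probability at most $Kk\xi$,
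\begin{equation}
\label{eq:close}
\Pp(\tilde B\ne B|\mc F_u)\le\xi,\qquad\|P_{B|\mc F_u}-Q^k\|\le\xi,\qquad\|P_{\tilde B|\mc F_u}-Q^k\|\le\xi.
\end{equation}
Note that $\xi\le e^{-\gamma k}$ with $\gamma\defeq(\eta/4)\ln(1/p)$.

\emph{Step 3: The change of a posterior in one window.} Suppose that \eqref{eq:close} holds. Let $G$ be an event determined by $U$ and $\mc F_u$, and let $\pi\defeq\Pp(G|\mc F_u)$ and $\pi'\defeq\Pp(G|\mc F_{u+k})$. We claim that, for $k^\eta\le r\le k^{1-\eta}$,
\begin{align}
\Pp\big(\pi'>e^{-(1-s-2\eta)r}\,\big|\,G,\mc F_u\big)&\le Kk^{-\eta}&&\text{if }\pi=e^{-r},\label{eq:up}\\
\Pp\big(\pi'<e^{-(\lambda+2\eta)r}\,\big|\,\mc F_u\big)&\le Kk^{-\eta}&&\text{if }\pi\ge e^{-r}.\label{eq:down}
\end{align}
Condition on $\mc F_u$, and let $\phi$ be the function of Lemma~\ref{lem:reveal} for $\tilde B$. By \eqref{eq:close} and Markov's inequality, the two bounds
\[
\Big|\frac{\Pp(G,B=b)}{Q^k(b)}-\pi\phi(b)\Big|\le\sqrt\xi,\qquad\Big|\frac{\Pp(B=b)}{Q^k(b)}-1\Big|\le\sqrt\xi
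\]
hold at $b=B$ except with probability $4\sqrt\xi$. When they hold, $\pi'=(\pi\phi(B)+O(\sqrt\xi))(1+O(\sqrt\xi))$. Since $r\le k^{1-\eta}$, we have $\sqrt\xi\,e^{Kr}\le e^{-ck}$ for every fixed $K$ and large $k$. Thus \eqref{eq:up} and \eqref{eq:down} follow from the two parts of the lemma.

\emph{Step 4: The decoder cannot advance far in $h$ slots.} Given $\mc F_t$, call a binary string a \emph{cut word} if the sequence $U_{M_t+1}U_{M_t+2}\cdots$ begins with it with posterior probability at most $e^{-\rho}$, and no proper prefix has this property. The unread bits are fair, so the posterior has no atoms, and almost surely the sequence begins with exactly one cut word. Group the cut words greedily into classes, each of posterior probability between $e^{-\rho}$ and $3e^{-\rho}$.

There are at most $e^\rho$ classes. At any given later time, the true class therefore has posterior below $e^{-2\rho}$ with probability at most $e^{-\rho}$. Apply \eqref{eq:up} in each of the first $j_1$ windows, averaging over the classes. There are $O(\ln k)$ windows, so with probability $1-o(1)$ the true class has posterior at most $3e^{-k^\eta}$ at time $t+j_1k$.

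A class of posterior above $1/2$ is the true one with conditional probability above $1/2$. Hence, with probability $1-o(1)$, there is no such class at that time. We can then split the classes into two groups, each of posterior at least $1/4$. Apply \eqref{eq:down} to both groups in each of the remaining $j_2$ windows, starting from $r=k^\eta$. With probability $1-o(1)$, both groups have posterior at least $e^{-k^{1-\eta}}$ at time $t+h$.

Let $\mc R$ be the event that the string released in slots $t+1,\ldots,t+h$ begins with a cut word. On $\mc R$, an error occurs whenever the true class is in the group not containing that word. Therefore
\begin{equation}
\label{eq:pass}
\Pp(\mc R)\le o(1)+e^{k^{1-\eta}}\E e_t=o(1).
\end{equation}

\emph{Step 5: From this to the mean delay.} For any $t$, let $N'_t\defeq\max\{N_t,M_t\}$ and $\Delta_t\defeq(M_{t+h}-N'_t)^+$. Given the state of the system at time $t$ and the first $N'_t$ bits, the later bits are independent and fair.

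Each of the $|\mc B|^h$ possible output words determines some number $\Delta$ of guesses of these later bits. The number $e$ of wrong guesses is binomial with parameters $\Delta$ and $1/2$, so $\E[(3/2)^\Delta3^{-e}]=1$. Summing over the words gives $\E[(3/2)^{\Delta_t}3^{-e_t}|\mc B|^{-h}]\le1$. Since $\ln x\le x$, it follows that for every event $\mc E$,
\begin{equation}
\label{eq:ui}
\E[\Delta_t1_{\mc E}]\le K\big(h\Pp(\mc E)+\E e_t+1\big).
\end{equation}

Now let $t$ be good. Suppose that $\Delta_t\ge2\rho$, that $e_t=0$, and that $\mc R$ does not occur. Then the source string in positions $M_t+1,\ldots,N'_t+\lceil2\rho\rceil$ had posterior above $e^{-\rho}$ at time $t$. Fewer than $e^\rho$ strings of that length do, and the last $\lceil2\rho\rceil$ bits are fair. So this event has probability at most $e^\rho4^{-\rho}$.

With \eqref{eq:pass} we get $\Pp(\Delta_t\ge2\rho)=o(1)$, and \eqref{eq:ui} gives $\E\Delta_t\le2\rho+o(h)=o(h)$. For the other times, use \eqref{eq:ui} with $\Pp(\mc E)=1$. Altogether, $\sum_{t\le n}\E\Delta_t\le n\,o(h)$.

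Finally, $M_{t+h}-M_t\le(N_t-M_t)^++\Delta_t$. Summing over $t\le n$ yields
\[
\sum_{t\le n}\E(N_t-M_t)^+\ge h(\E M_n-\E M_h)-n\,o(h).
\]
Divide by $\E M_n\ge cn$ and let $n\to\infty$.
\end{proof}

\section{A Scheme Meeting the Lower Bound}
\label{sec:scheme}

We begin with conventions shared by all our schemes. Let $P$ be a capacity-achieving input distribution of smallest support, and discard the other inputs. The remaining rows are linearly independent. Otherwise we could move $P$ along a linear dependence, keeping $Q$ and the mutual information fixed, until a coordinate vanished. Let $s,\lambda,\Gamma$ refer to $(P,W)$. Put $\imath(a,b)\defeq\ln(W(b|a)/Q(b))$. For every remaining input $a$, this has mean $C$ under $W_a$.

Time is divided into independent \emph{epochs} of $n\defeq\lceil\delta^{-4}\rceil$ slots. An epoch carries $m\defeq\lfloor n(C-\delta/2)/\ln2\rfloor$ source bits, which the encoder follows with dummy fair bits from its seed. At the end of the epoch, any of the $m$ bits still outstanding are read and guessed. The rate is thus at least $C-\delta$.

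An event in an epoch is \emph{negligible} if its probability is $O(\delta^{10})$. Such an event adds $O(\delta^{10})$ to the bit error probability and $o(1)$ to the mean delay. By Azuma's inequality, outside a negligible event,
\begin{equation}
\label{eq:spare}
\sum_{t\le n(1-\delta/(4C))}\imath(A_t,B_t)\ge m\ln2.
\end{equation}
So if $N_t\ln2\ge\sum_{u\le t}\imath(A_u,B_u)$, counting dummy bits, then the $m$ source bits are read with at least $cn\delta$ slots to spare.

\subsection{Posterior Matching in Rounds}

We use posterior matching~\cite{SF} on whole words. Its speed depends on how the words are ordered, and the next lemma supplies the order. Its first inequality is related to the characterization of $s$ studied in~\cite{EC}.

\begin{lemma}
\label{lem:digit}
Let $0<s'<s$ and $1<\lambda'<\lambda$. There are $n_0$ and a map $f$ from $\mc A^{n_0}$ onto $\{0,1,2,3\}$ with the following properties. If $A^{n_0}$ is i.i.d.\ $P$ with output $B^{n_0}$, and $F\defeq f(A^{n_0})$, then $I(F;B^{n_0})>s'H(F)$ and
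\[
\E\big[-\ln\Pp(F=i|B^{n_0})\big]>-\lambda'\ln\Pp(F=i)\qquad\text{for }i\in\{0,3\}.
\]
\end{lemma}

\begin{proof}
Choose a rational $P_1\ne P$ with $D(P_1W\|Q)>s'D(P_1\|P)$. Let $E$ be its type class in $\mc A^{n_1}$. Given $E$, each output has law $P_1W$. Divergence from a product measure is superadditive, so
\[
I(1_E;B^{n_1})\ge\Pp(E)D(P_{B^{n_1}|E}\|Q^{n_1})\ge\Pp(E)\,n_1D(P_1W\|Q).
\]
On the other hand,
\[
H(1_E)\le\Pp(E)\big(1-\ln\Pp(E)\big)=\Pp(E)\big(n_1D(P_1\|P)+O(\ln n_1)\big).
\]
Fix $n_1$ so large that $I(1_E;B^{n_1})>s'H(1_E)$.

Next, choose $P_2\ne P$ such that the minimum of $D(R\|P\times W)$, over joint laws $R$ with marginals $P_2$ and $Q$, exceeds $\lambda'D(P_2\|P)$. This is possible by the definition of $\lambda$ and the chain rule. Let $E_0$ and $E_3$ be distinct type classes in $\mc A^{n_0}$ whose types tend to $P_2$ as $n_0\to\infty$. Set $f=i$ on $E_i$. Elsewhere set $f=1$ if the first $n_1$ letters lie in $E$, and $f=2$ if not.

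Since $\Pp(E_0\cup E_3)\to0$, we have $H(F)\to H(1_E)$ and $I(F;B^{n_1})\to I(1_E;B^{n_1})$. This gives the first inequality for large $n_0$. For the second, $-\ln\Pp(E_i)/n_0\to D(P_2\|P)$, while counting joint types gives
\[
-\frac1{n_0}\ln\Pp(E_i|B^{n_0})\ge\min_R\big[D(R\|P\times W)-D(R_B\|Q)\big]-O\Big(\frac{\ln n_0}{n_0}\Big).
\]
Here the marginals of $R$ are the type of $E_i$ and the type $R_B$ of $B^{n_0}$. The latter tends to $Q$. Lower semicontinuity of divergence and Fatou's lemma complete the proof.
\end{proof}

A \emph{round} has $\ell$ slots, where $\ell$ is a multiple of $n_0$. Applying $f$ to consecutive sub-blocks of a word in $\mc A^\ell$ gives $\ell/n_0$ \emph{digits}. Order the words lexicographically by their digits, breaking ties in any fixed way. In this order, cut $[0,1]$ into cells of lengths $P^\ell(a^\ell)$.

Suppose for now that the encoder learns the outputs of each round before the next. Identify $U$ with a uniform point of $[0,1)$, and let $\Phi_j$ be its posterior distribution function after $j$ rounds. In round $j+1$ the encoder sends the word whose cell contains $\Phi_j(U)$. Given the past outputs, $\Phi_j(U)$ is uniform. The next input word therefore has law $P^\ell$, and the next output word has law $Q^\ell$.

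\begin{lemma}
\label{lem:fast}
Fix $\eta,K_0>0$, and take $s'$ and $\lambda'$ close enough to $s$ and $\lambda$. Let $J\defeq\lceil(\Gamma+\eta)\ln\ell\rceil$. Condition on the outputs of any number of rounds, and partition $[0,1)$ into at most $e^{K_0\ell}$ intervals. Then, $J$ rounds later, one of these intervals has posterior at least $1-e^{-K_0\ell}$, with probability $1-o(1)$ as $\ell\to\infty$. The $o(1)$ is uniform in the past outputs and the partition.
\end{lemma}

\begin{proof}
We first reduce the number of candidate intervals. Write $H\defeq H(F)$ and $I\defeq I(F;B^{n_0})$, and fix $\theta>0$ with $I-2\theta>s'(H+\theta)$. Suppose we hold a list of at most $e^r$ disjoint intervals, and let
\[
q\defeq\min\{\lfloor r/(H+\theta)\rfloor,\ \ell/n_0\}.
\]
The points that produce given first $q$ digits in the next round form an interval. Consider the digit strings of probability at least $e^{-q(H+\theta)}$. There are at most $e^r$ of them, so intersecting their intervals with those of the list gives at most $2e^r$ pieces. After the round, keep a piece with digits $d_1,\ldots,d_q$ only if
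\[
\sum_{i\le q}\ln\frac{\Pp(B_{(i)}|F=d_i)}{Q^{n_0}(B_{(i)})}\ge q(I-\theta),
\]
where $B_{(i)}$ is the $i$th output sub-block.

The outputs have law $Q^\ell$, so each piece is kept with probability at most $e^{-q(I-\theta)}$. Except with probability $2e^{-\theta q}$, at most $e^{r-q(I-2\theta)}$ pieces remain. The true pairs of digit and output sub-block are i.i.d. By Chebyshev's inequality, the probability that $U$ is covered by the old list but not by the new one is at most $K/q$.

Start from $r=K_0\ell$ and repeat until $r\le r_*\defeq\ln\ln\ln\ell$. There are $O(1)$ rounds with $q=\ell/n_0$. Each of the others multiplies $r$ by at most $1-s'$. This takes at most $\ln\ell/\ln\frac1{1-s'}+O(1)$ rounds, and the failure probabilities sum to $O(1/r_*)$. We are left with at most $\ln\ln\ell$ intervals.

Next we show that, for each endpoint $x$ of these intervals, $x_j\defeq\Phi_j(x)$ quickly approaches $0$ or $1$. If $x_j\in\{0,1\}$, it stays there. Otherwise there are three stages.

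First, the laws of the first digit of the next round given $U<x$ and given $U\ge x$ are at distance at least $\min_i\Pp(F=i)$. Indeed, the interval of some digit value lies entirely on one side of $x$. The rows of $W^{n_0}$ are independent, so the two laws of $B_{(1)}$ are at distance at least $c$. The two laws of the output word thus have Bhattacharyya coefficient at most some $\beta_0<1$, uniformly in $x_j$ and $\ell$. By Bayes' rule,
\[
\E\Big[\sqrt{x_{j+1}(1-x_{j+1})}\,\Big|\,\text{past outputs}\Big]\le\beta_0\sqrt{x_j(1-x_j)}.
\]
After $\lceil\sqrt{\ln\ell}\rceil$ rounds, $\min\{x_j,1-x_j\}\le e^{-c\sqrt{\ln\ell}}$, except with probability $e^{-c\sqrt{\ln\ell}}$. Say that $x_j$ is the small one. The other case is the same with digit $3$ in place of digit $0$.

Second, let $a_0\defeq-\ln\Pp(F=0)$, and suppose that $x_j\le e^{-u}$ with $u\le a_0\ell/n_0$. Then $U<x$ forces the first $q=\lfloor u/a_0\rfloor$ digits to be $0$, so
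\[
x_{j+1}\le\prod_{i\le q}\Pp(F=0|B_{(i)}).
\]
By Lemma~\ref{lem:digit} and Chebyshev's inequality, applied to the logarithms of the factors truncated at a large constant, $x_{j+1}\le e^{-\lambda'u}$ except with probability $K/u$. Within $\ln\ell/\ln\lambda'+O(1)$ rounds we reach $x_j\le e^{-a_0\ell/n_0}$. The failure probabilities sum to $O(1/\sqrt{\ln\ell})$.

Third, from then on $U<x$ forces all digits to be $0$. By linear independence, $Q^{n_0}$ lies outside the convex hull of the rows of $W^{n_0}$ with digit $0$. A separating function and Hoeffding's inequality give a set $\mc T$ of output words with $Q^\ell(\mc T)\ge1-e^{-c\ell}$ and $\Pp(\mc T|U<x)\le e^{-c\ell}$. Given the past outputs, $\E[x_{j+1}1_{\mc T}]\le x_je^{-c\ell}$. So each round multiplies $x_j$ by at most $e^{-c\ell/2}$, except with probability $2e^{-c\ell/2}$. After $O(1)$ rounds $x_j\le e^{-2K_0\ell}$, and this persists through round $J$.

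The total number of rounds needed is at most $J$ if $s'$ and $\lambda'$ are close enough to $s$ and $\lambda$. A union bound over the at most $2\ln\ln\ell$ endpoints costs $o(1)$. Each listed interval then has posterior at most $e^{-2K_0\ell}$ or at least $1-2e^{-2K_0\ell}$. The list covers $U$ with probability $1-o(1)$, and its intervals of the first kind cover $U$ with probability $o(1)$. So with probability $1-o(1)$ there is an interval of the second kind. It lies inside an interval of the partition.
\end{proof}

\subsection{Reading and Releasing the Bits}

From now on $\ell=\Theta(L)$. As in the interval algorithm~\cite{HH}, the encoder reads only as many bits as it needs to determine its next word. Let $Z_j$ be the dyadic interval given by the $\nu_j$ bits read in the first $j$ rounds.

Given the outputs, $[0,1)$ splits into at most $j|\mc A|^\ell$ intervals on which the first $j$ input words are constant. The posterior density is constant on each. On the one containing $U$ it equals $e^{\imath_j}$, where $\imath_j$ is the sum of $\imath(A_t,B_t)$ over these rounds. The possible values of $Z_j$ are the maximal dyadic subintervals of these intervals, and each interval has at most two of every length. Hence $Z_j$ has posterior below $x$ with probability at most $4xj|\mc A|^\ell$.

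Choose $K_1$ so that $4n|\mc A|^\ell e^{-K_1\ell}\le\delta^{20}$. The posterior of $Z_j$ is $2^{-\nu_j}e^{\imath_j}$. Outside a negligible event, we therefore have for all rounds of the epoch
\begin{equation}
\label{eq:read}
0\le\nu_j\ln2-\imath_j\le K_1\ell.
\end{equation}
In particular, each round reads $O(\ell)$ bits.

After round $j$, partition $[0,1)$ into the possible values of $Z_j$ of posterior at least $e^{-K_1\ell}$, and the gaps between them. Let $S_j$ be the number of further rounds until one part has posterior at least $1-e^{-K_1\ell}$. At that time the decoder declares this part to be $Z_j$. The event that some declaration in the epoch is wrong is negligible. Repeated use of Lemma~\ref{lem:fast}, with $K_0=2K_1$, gives $\Pp(S_j>iJ)\le(o(1))^i$. Hence
\begin{equation}
\label{eq:excess}
\E(S_j-J)^+=o(J),
\end{equation}
and all $S_j$ are at most $\ell^2$ outside a negligible event.

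To leave time for the feedback, fix $g\ge1$ and run $g+1$ copies of this scheme, which take rounds in turn. A copy that needs a bit takes the next unread source bit. In law, the copies then have independent sources. We call this the \emph{ideal system} when the encoder learns the outputs of each round within the next $g\ell$ slots.

Once the decoder has made its declarations for a round and for the $g$ rounds before it, it can replay all reading up to that round. It then releases the corresponding bits in source order. The bits read in that round wait at most
\[
(g+1)\ell\Big(1+J+\sum(S-J)^+\Big)
\]
slots, where the sum is over the declaration times $S$ of these $g+1$ rounds. There are at most $n/\ell+1$ rounds, each reading $O(\ell)$ bits, and $m=\Theta(n)$. By \eqref{eq:excess}, the mean delay of the ideal system is at most
\begin{equation}
\label{eq:ideal}
(1+o(1))(g+1)(\Gamma+\eta)\,\ell\ln\ell.
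\end{equation}
Outside a negligible event, it makes no errors and never has more than $\ell^4$ bits read but not released. By \eqref{eq:spare} and \eqref{eq:read}, it also releases all $m$ bits with $cn\delta$ slots to spare.

\subsection{Noisy Feedback}

\begin{proof}[Proof of Theorem~\ref{thm:order}(ii) when the capacity of $V$ exceeds $H(B|A)$]
Take $g=1$. In each round, the decoder sends a bin index of the previous output word, using a block code for $V$ at a rate strictly between $H(B|A)$ and the capacity of $V$. The encoder recovers the word using its own input word as side information. In the ideal system the two words are i.i.d.\ $P\times W$. So the Slepian--Wolf code and the channel code can both be chosen with error probability at most $e^{-c\ell}$~\cite{CK}. If $\ell$ is a large enough multiple of $L$, any departure from the ideal system is negligible. Now apply \eqref{eq:ideal}.
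\end{proof}

For the exact constant, the rounds must be shorter. Feedback then fails many times per epoch, and the terminals have to resynchronize.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The lower bound was proved in Section~\ref{sec:lower}. For the upper bound, fix $g$ and $\eta$. Let $\ell$ be the least multiple of $n_0$ with $g\ell\ge(1+\eta)L/\ln(1/p)$. Every feedback packet contains all outputs of the epoch so far.

Call a round \emph{blocked} if it is preceded in its epoch by $g$ rounds in which all packets were lost. This has probability at most $\delta^{1+\eta}$, and the losses are independent of the source and the forward noise. In a round that is not blocked, the encoder has the outputs that the ideal system requires.

Group the rounds into frames of $\ell$ rounds, that is, $\ell^2$ slots. Suppose that the encoder, while running the ideal system, meets a blocked round in frame $i$. It suspends the ideal system and sends
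\begin{itemize}
\item independent letters of law $P$ for the rest of frame $i$;
\item a fixed letter $a$ throughout frame $i+1$;
\item the position of the blocked round within frame $i$, using a block code, in frame $i+2$.
\end{itemize}
It resumes the ideal system in frame $i+3$, subject to the same rule.

In frames other than those of the last two kinds, the outputs are i.i.d.\ $Q$. The decoder tests each frame for the law $W_a\ne Q$, and reads the frame after a detection as a position. Each test and each decoding of a position fails with probability at most $e^{-c\ell^2}$, so these failures are negligible. The decoder runs the ideal decoder, releasing at most $\ell^4$ bits per round. On learning of a suspension, it deletes the outputs concerned and returns to its earlier state. Bits already released stay released.

Outside a negligible event, the result is the ideal system with pauses inserted. A pause lasts at most $3\ell$ rounds. It causes at most $3\ell^5$ wrong bits and adds at most $3\ell^6$ to $\sum_t(N_t-M_t)^+$. The expected number of pauses is at most $n\delta^{1+\eta}$. Hence the pauses contribute $O(\ell^5\delta^{1+\eta})=o(\delta)$ to the bit error probability and $o(1)$ to the mean delay.

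It remains to check that the epoch is long enough. Within each residue class of rounds modulo $g$, the blocking events are independent. By Hoeffding's inequality, the pauses use up the $cn\delta$ spare slots with probability at most $g\exp(-cn\delta^2/\ell^3)$, which is negligible. By \eqref{eq:ideal},
\[
\limsup_{\delta\to0}\frac{d(\delta)}{L\ln L}\le\Big(1+\frac1g\Big)\frac{(1+\eta)(\Gamma+\eta)}{\ln(1/p)}.
\]
Let $g\to\infty$ and $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
For the erasure channel, $D(P'W\|Q)=(1-\varepsilon)D(P'\|P)$, so $s=1-\varepsilon$. Taking $P'$ to be a point mass gives $\lambda=\infty$. Thus $\Gamma=1/\ln(1/\varepsilon)$.

For the symmetric channel, $s=(1-2\varepsilon)^2=1-z^2$~\cite{AG}. We claim that $\lambda=z^{-2}$, which gives $\Gamma=1/\ln(1/z)$.

Borell's reverse hypercontractive inequality~\cite{Bor}, with exponents $0$ and $z^2$, states that $\E[-\ln\Pp(A^j\in E|B^j)]\le-z^{-2}\ln\Pp(A^j\in E)$ for uniform inputs and every nonempty set $E$. With Lemma~\ref{lem:digit}, this gives $\lambda\le z^{-2}$.

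For the reverse inequality, write the letters as $\pm1$, and let $P'$ have small mean $x$. Under $P\times W$, the variable $\psi\defeq A-(1-2\varepsilon)B$ has mean $0$ and variance $z^2$. Under any joint law $R$ with marginals $P'$ and $Q$, it has mean $x$. The variational formula for divergence, with test function $x\psi/z^2$, gives $D(R\|P\times W)\ge x^2/(2z^2)-O(|x|^3)$. Since $D(P'\|P)=x^2/2+O(x^4)$, we get $\lambda\ge z^{-2}$.
\end{proof}

\section{Weak Feedback Channels}
\label{sec:weak}

If the capacity of $V$ is small, the decoder cannot describe its outputs to the encoder. On the erasure channel, it is enough to name a few source bits.

\begin{proof}[Proof of Theorem~\ref{thm:order}(ii) for the binary erasure channel]
Let $\varepsilon$ be the erasure probability, and fix a small $\gamma>0$. Two copies of the following scheme take turns, in rounds of $\ell$ slots, where $\ell$ is a large multiple of $L$.

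Each copy keeps a set of requested source bits, initially empty. If this set has size $x$, the encoder first sends these $x$ bits uncoded. It then reads $\lceil(1-\varepsilon)(\ell-x)+2\gamma\ell\rceil$ new bits and sends $\ell-x$ random parities of them, with coefficients taken from a common seed.

Except with probability $e^{-c\ell}$, the number of erasures in each part of the round is within $\gamma\ell$ of its mean, and the received parities are linearly independent. The decoder then selects at most $3\gamma\ell+1$ of the new bits that complete these parities to a basis. The next request consists of the selected bits and of the requested bits that were erased. Its size is at most $\varepsilon x+4\gamma\ell+1$. By induction, all requests have size at most $5\gamma\ell/(1-\varepsilon)$.

A request is thus a small subset of at most $2\ell$ known positions. For small $\gamma$ it can be sent below the capacity of $V$ during the other copy's round, with error probability $e^{-c\ell}$. All the exceptional events above are negligible.

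The received symbols are linearly independent functions of the bits read. So the number of bits read is at least the number of unerased slots, and \eqref{eq:spare} applies. Each requested bit is received after a geometric number of attempts. By a union bound, the probability that some bit read in or before a given round is still unknown $2i$ rounds later is at most $K\ell\varepsilon^i$. Each round reads at most $2\ell$ bits, so the mean delay is $O(\ell\ln\ell)$.
\end{proof}

For a general channel, we use random coding on each group of bits, and stop while the group is still uncertain enough to keep the inputs almost exactly $P$-distributed. The remaining uncertainty is removed while the next group is being sent, by biasing a few inputs. The feedback is used to center these biases, so that they cost almost no rate. This gives Theorem~\ref{thm:order}(i), whose proof is in Appendix~\ref{app:weak}.

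\section{Remarks}

The delay studied here starts when the encoder reads a bit, as it does for variable-length codes. If bits arrived at a fixed rate, their waiting time before being read would have to be added. Our schemes have a small positive error probability, and we make no claim about their computational cost. The lower bound applies to zero-error schemes as well, but we have not shown that they can meet it.

Two gaps remain. Suppose that both channels have a common output, that $W$ is not a binary erasure channel, and that the capacity of $V$ is positive but at most $H(B|A)$. Our bounds then place $d(\delta)$ only between the orders $L\ln L$ and $L^3$. Also, we have found the exact constant only for the packet link. For a feedback channel with finite alphabets, we do not know which exponent should replace $\ln(1/p)$.

\appendices

\section{Proof of Lemma~\ref{lem:reveal}}
\label{app:reveal}

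We first show that the inputs behave as if they were i.i.d., for a restricted class of tests. The use of moments for this purpose comes from tail bounds under limited independence~\cite{SSS}.

The matrix $T$ has a right inverse. Let $\kappa\ge1$ be its norm as an operator on signed measures. For $\mc J\subset\{1,\ldots,k\}$, applying this inverse to the law of $B^k$ in the coordinates $\mc J$ gives the law of $(A_{\mc J},B_{\mc J^c})$. Let $\Pp_0$ be the law under which the pairs $(A_t,B_t)$ are i.i.d.\ $P\times T$. It follows that
\begin{equation}
\label{eq:deconv}
\text{the laws of $(A_{\mc J},B^k)$ under $\Pp$ and $\Pp_0$ are within $\kappa^{|\mc J|}e^{-\gamma k}$.}
\end{equation}
Add independent coins $\zeta_t$, equal to $1$ with probability $\beta\defeq\min\{\gamma/(2\kappa),1\}$ and to $0$ otherwise. Let $O_t$ consist of $B_t$, of $\zeta_t$, and, when $\zeta_t=1$, of $A_t$. Below, pairs $(a,b)$ range over those with $T(b|a)>0$.

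\begin{lemma}
\label{lem:bet}
Fix $\theta'>0$ and $K_0$. For $t\le k$, let $f_t(a,b)\ge\theta'$ be a function determined by $O^{t-1}$, with mean $1$ under $P\times T$. Suppose that $\sum_t\|f_t-1\|_\infty^2\le K_0k^{1-\eta}$ for every history. Let $\Lambda\defeq\sum_t\ln f_t(A_t,B_t)$, and let $m$ be the largest even integer not exceeding $k/\ln^2k$. Then, for large $k$,
\[
\E\big[e^\Lambda1_{\{\Lambda\le m/2\}}\big]\le3.
\]
\end{lemma}

\begin{proof}
The functions $\ln f_t$ are bounded. Expand $\Lambda^j$ into $k^j$ products. Given the coins, each product depends on $B^k$ and on at most $j+\sum_t\zeta_t$ inputs. Since $\E\kappa^{\sum_t\zeta_t}\le e^{\gamma k/2}$, \eqref{eq:deconv} gives
\[
|\E\Lambda^j-\E_0\Lambda^j|\le(Kk)^je^{-\gamma k/2}.
\]
Let $p_m(x)\defeq\sum_{j\le m}x^j/j!$. As $m\ln k=o(k)$, we get $\E p_m(\Lambda)=\E_0p_m(\Lambda)+o(1)$.

For all real $x$,
\[
\tfrac12e^x1_{\{x\le m/2\}}\le p_m(x)\le e^x+2^{-m-1}e^{-2x}.
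\]
For $x<0$, both bounds follow from Taylor's theorem, since $m$ is even. For $x\ge0$, the quantity $e^{-x}p_m(x)$ is the probability that a Poisson variable of mean $x$ is at most $m$, and Markov's inequality applies.

Now $\E_0e^\Lambda=1$. Also, $x^{-2}\le1-2(x-1)+K(x-1)^2$ for $x\ge\theta'$. Under $\Pp_0$, the conditional mean of $f_t^{-2}$ is therefore at most $\exp(K\|f_t-1\|_\infty^2)$. Hence $\E_0e^{-2\Lambda}\le\exp(Kk^{1-\eta})=o(2^m)$. Thus $\E p_m(\Lambda)\le1+o(1)$, which proves the lemma.
\end{proof}

We prove the two parts of Lemma~\ref{lem:reveal} together. Put $\bar\lambda\defeq1$ for (a) and $\bar\lambda\defeq\lambda$ for (b), and let $\theta\defeq\eta/(3\bar\lambda)$.

Define a law $\Mm$ recursively. The event $G$ holds, $A^k$ has its conditional law given $G$, and the coins are as before. Let $P_t$ be the law of $A_t$ given $O^{t-1}$ under $\Mm$, and let $v_t\defeq D(P_t\|P)\le K$. The output $B_t$ is drawn from $T_t(\cdot|A_t)$, where the channel $T_t$ is chosen as a function of $P_t$. For (a), $T_t=T$. For (b), $T_t$ minimizes $D(T_t\|T|P_t)$ subject to $P_tT_t=Q$. In both cases,
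\[
c_t\defeq D(T_t\|T|P_t)\le(\bar\lambda-1)v_t.
\]
On histories of $\Mm$-probability zero, take $P_t=P$ and $T_t=T$.

Let $\tau$ be the first $t$ with $\sum_{u\le t}v_u>(1+\theta)r$, or $k$ if there is none. Then $\sum_{t\le\tau}v_t\le Kr$. We need one concentration bound. Suppose that $\psi_t=\psi_t(A_t,B_t)$, where the function is determined by $O^{t-1}$, and that $\E_\Mm[\psi_t^2|O^{t-1}]\le Kv_t$. Then
\begin{equation}
\label{eq:conc}
\Mm\Big(\Big|\sum_{t\le\tau}\big(\psi_t-\E_\Mm[\psi_t|O^{t-1}]\big)\Big|>\frac{\theta r}4\Big)\le\frac Kr.
\end{equation}
To see this, split each summand into $\psi_t(1-\zeta_t/\beta)$ and $\psi_t\zeta_t/\beta-\E_\Mm[\psi_t|O^{t-1}]$. The first terms are martingale differences for the filtration $\sigma(A^k,B^t,\zeta^t)$, and the second for $\sigma(O^t)$. Each stopped sum has second moment at most $Kr$, and Chebyshev's inequality applies.

We will also use the bound $\sum\mu\ln^2(\mu/\nu)\le KD(\mu\|\nu)$, valid for $\mu\ll\nu$ and a fixed distribution $\nu$ on a finite set. It holds because $x\ln^2x\le K(x\ln x-x+1)$ on bounded intervals.

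The main claim is that
\begin{equation}
\label{eq:budget}
\Mm\Big(\sum_{t\le k}v_t>(1+\theta)r\Big)\le\frac Kr.
\end{equation}
Let $\theta'\defeq\theta/(4\bar\lambda)$. Put
\[
f_t(a,b)\defeq(1-\theta')\frac{P_t(a)T_t(b|a)}{P(a)T(b|a)}+\theta'\qquad\text{for }t\le\tau,
\]
and $f_t\defeq1$ afterwards. By Pinsker's inequality, $\|f_t-1\|_\infty^2\le Kv_t$, so Lemma~\ref{lem:bet} applies. For $t\le\tau$, the conditional mean of $\ln f_t$ under $\Mm$ lies between $(1-\theta')(v_t+c_t)$ and $v_t+c_t$. The lower bound is concavity of the logarithm, and the upper bound is nonnegativity of divergence. Let
\[
\Lambda'\defeq\sum_{t\le\tau}\ln\frac{T_t(B_t|A_t)}{T(B_t|A_t)}.
\]
Its summands have conditional means $c_t$. Those of $\Lambda-\Lambda'$ thus have conditional means at least $(1-\theta/4)v_t$.

Since $(1-\theta/4)(1+\theta)\ge1+\theta/2$, \eqref{eq:conc} shows that on the event in \eqref{eq:budget}, except with probability $K/r$,
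\begin{equation}
\label{eq:win}
\Lambda-\Lambda'\ge(1+\theta/4)r\qquad\text{and}\qquad\Lambda\le Kr\le m/2.
\end{equation}
For the variables $(1_G,A^k,O^\tau)$, the density of $\Mm$ with respect to $\Pp$ is $1_Ge^{\Lambda'}/\Pp(G)\le e^{r+\Lambda'}$. On the event \eqref{eq:win}, this is at most $e^{\Lambda-\theta r/4}$. By Lemma~\ref{lem:bet}, that event has $\Mm$-probability at most $3e^{-\theta r/4}$. This proves \eqref{eq:budget}. Outside the event in \eqref{eq:budget}, we have $\tau=k$.

\emph{Part (a).} Here $\Mm=\Pp(\cdot|G)$. The products of the ratios $\Pp(B_t|B^{t-1},G)/(P_tT)(B_t)$ form a nonnegative supermartingale for $\sigma(O^t)$. Hence, except with probability $e^{-\theta r}$,
\[
\ln\phi(B^k)\le\theta r+\sum_{t\le k}\ln\frac{(P_tT)(B_t)}{Q(B_t)}.
\]
The summands have conditional means $D(P_tT\|Q)\le sv_t$. By \eqref{eq:conc} and \eqref{eq:budget}, the right side is at most $(s+3\theta)r=(s+\eta)r$, except with probability $K/r$.

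\emph{Part (b).} Here $B^k$ has law $Q^k$ under $\Mm$. By \eqref{eq:conc} and \eqref{eq:budget}, except with probability $K/r$, we have $\tau=k$ and $\Lambda'\le(\lambda-1+\eta/3)r$. Let $E\defeq\{\phi<e^{-(\lambda-1+\eta)r}\}$. Then
\[
Q^k(E)=\Mm(B^k\in E)\le\frac Kr+e^{(\lambda-1+\eta/3)r}\,\Pp(B^k\in E|G)\le\frac Kr+e^{-2\eta r/3}.
\]
This completes the proof of Lemma~\ref{lem:reveal}.

\section{Proof of Theorem~\ref{thm:order}(i)}
\label{app:weak}

We use the conventions of Section~\ref{sec:scheme}. Let $k\defeq\lceil60L\rceil$. Choose $\kappa=O(k)$ so that $2k$ bits can be sent over $V$ in fewer than $\kappa$ slots, with maximal error probability at most $e^{-k}$. Errors in such messages are negligible, so we analyze the system in which there are none.

The source is divided into chunks of $\nu/\ln2\defeq\lceil K_1k^3\rceil$ bits. Put
\[
\mu\defeq K_2\sqrt{\nu k},\qquad q\defeq\lceil K_3\mu\rceil.
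\]
The constants $K_2$ and $K_3$ will depend only on $W$. We then take $K_1$ so large that $(q+1)\kappa\le\nu/(2C)$. Note that $2k\le\mu=o(\nu)$ for small $\delta$. Fix a signed measure $\Delta$ on $\mc A$ that gives mass $\pm\frac14\min_aP(a)$ to two letters and has total mass zero. Then $\Delta W\ne0$.

\emph{The scheme.} Stage $i$ occupies slots $t_{i-1}+1,\ldots,t_i$, where $t_0=0$. At its start the encoder reads chunk $i$. Let $x$ range over the possible values of the first $i$ chunks, and let $x^-$ denote the first $i-1$ chunks of $x$. In slot $t$, the common seed assigns independent letters $A_t(x)$ to all $x$. The encoder sends the letter of the true value. In ordinary slots these letters have law $P$.

The slots $t_{i-1}+j\kappa$, $1\le j\le q$, are \emph{probes}. At $\kappa$ slots before a probe, the seed assigns fresh independent fair signs $\sigma(x^-)$ to all $x^-$. The decoder computes the posterior mean of the sign of the true value. It rounds this to a number $\bar\sigma\in[-1,1]$ within $e^{-k}$, and sends $\bar\sigma$ to the encoder. In the probe, $A_t(x)$ has law
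\[
P+(\sigma(x^-)-\bar\sigma)\Delta.
\]

During stage $i$, define the weights
\[
\pi_t(x)\defeq e^{-i\nu}\prod_{u\le t}\frac{W(B_u|A_u(x))}{Q(B_u)},\qquad\Pi_t\defeq\sum_x\pi_t(x).
\]
For slots of earlier stages, $A_u(x)$ is the letter of the relevant prefix of $x$. The posterior of $x$ is $\pi_t(x)/\Pi_t$. The start of a new stage leaves $\Pi_t$ unchanged, and $\Pi_0=1$.

After the last probe, the decoder lists the strings $x^-$ whose weight at the end of stage $i-1$ was at least $e^{-3\mu}$. For $i=1$, the list holds only the empty string, with weight $1$. The decoder picks a listed string that maximizes the product, over the probes, of
\[
\big(Q+(\sigma(x^-)-\bar\sigma)\Delta W\big)(B_t),
\]
and releases its last chunk. With $\hat\pi$ the weight of that string at the end of stage $i-1$, it announces the stage length
\[
t_i-t_{i-1}\defeq\big\lfloor(\nu-2\mu-\ln\hat\pi)/C\big\rfloor.
\]
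The decoder abandons the epoch as soon as $|\Pi_t-1|>1/2$ or a list is empty. Let $\tau$ be this time, or $n$ if it does not occur. Before $\tau$ we have $-3\mu\le\ln\hat\pi\le\ln2$. Stage lengths therefore lie between $\nu/(2C)$ and $2\nu/C$, and each announcement arrives in time.

\emph{Decoding errors.} Consider two kinds of failure up to time $\tau$. The first is that, within a stage, a partial sum of $\imath(A_t,B_t)-C$ exceeds $\mu/2$ in absolute value. By Azuma's inequality this has probability at most $e^{-k}$ per stage, if $K_2$ is large.

The second is that the true $x^-$ is listed but not picked. In each probe, a given wrong string has the opposite sign from the true one with conditional probability $1/2$. Their two output laws then differ by $\pm2\Delta W$, and so have Bhattacharyya coefficient at most some $\beta_1<1$ that depends only on $W$. The list has at most $2e^{3\mu}$ entries. By the Bhattacharyya bound, this failure has probability at most
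\[
2e^{3\mu}\big((1+\beta_1)/2\big)^q\le e^{-k}
\]
per stage, if $K_3$ is large.

Thus, except with probability $\epsilon\defeq2ne^{-k}$, neither failure occurs up to time $\tau$. In that case, induction on the stages and the choice of $t_i$ show that the true string has weight at most $e^{-\mu}$ throughout each stage, and at least $e^{-3\mu}$ at its end. It is then always listed, and all released chunks are correct.

\emph{The total weight.} It remains to show that $\Pi_t$ stays near $1$. Fix a slot $t$ and work on the event $\{t\le\tau\}$, which is known to the decoder before that slot. Call $x$ heavy if $\pi_{t-1}(x)>e^{-\mu}$. The total weight of the heavy strings is $\Pi_{t-1}$ times the posterior probability that the true string is heavy. Its expectation on this event is therefore at most $2\epsilon$.

Let $\chi(x)$ be bounded by $2$ in absolute value and known before the letters of slot $t$ are drawn. For each $b\in\mc B$, the sum
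\[
\sum_x\chi(x)\pi_{t-1}(x)\frac{W(b|A_t(x))}{Q(b)}
\]
has conditionally independent terms. The terms that are not heavy have total variance at most $Ke^{-\mu}\le Ke^{-2k}$. Hence the sum differs from its conditional mean by at most $K\epsilon$ in expectation. Summing over $b$, the same bound holds at $b=B_t$.

In an ordinary slot, the conditional mean is $\sum_x\chi(x)\pi_{t-1}(x)$ for every $b$. So $\sum_x\chi(x)\pi_t(x)$ changes by at most $K\epsilon$ in expected absolute value. In a probe, with $\chi=1$, the conditional mean is
\[
\Pi_{t-1}+\frac{(\Delta W)(b)}{Q(b)}\sum_x(\sigma(x^-)-\bar\sigma)\pi_{t-1}(x).
\]
The last sum was at most $2e^{-k}$ in absolute value when $\bar\sigma$ was computed. Fewer than $\kappa$ slots, all ordinary, have passed since then. Taking $\chi(x)=\sigma(x^-)-\bar\sigma$ in those slots shows that its expected absolute value is at most $K\kappa\epsilon$.

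Consequently $\E|\Pi_\tau-1|\le Kn\kappa\epsilon$. By Markov's inequality, abandoning the epoch is a negligible event.

Outside a negligible event, the true weight is always at most $1$. Hence $N_t\ln2\ge\sum_{u\le t}\imath(A_u,B_u)$, and by \eqref{eq:spare} all source bits of the epoch are read with $cn\delta$ slots to spare. Each chunk is released correctly in the stage after the one in which it is read. Its delay is therefore at most $4\nu/C=O(L^3)$.

\end{document}
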